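# TRIGO: Trilateral Greedy Optimization for Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Greedy semidefinite solvers add one rank-1 matrix per iteration, built from the leading eigenvector of the negative gradient. Hao, Yuan and Ghanem observed that a search over one coefficient can get stuck, while a search over two coefficients (BILGO) converges at the rate $O(1/k)$. We ask what a third coefficient gains.

We analyse a *trilateral* method (TRIGO), which uses the same eigenvector but keeps the iterate as a sum of two blocks and rescales them separately. The objective may be any smooth, strongly convex loss of linear measurements, plus a linear term, with a nonempty bounded solution set. On every such problem TRIGO reaches accuracy $\epsilon$ in $O(\epsilon^{\gamma-1}\log^2(1/\epsilon))$ iterations for some $\gamma>0$. Uniqueness, quadratic growth and strict complementarity are not needed. One can take $\gamma=1/2$ for strongly convex objectives. Under strict complementarity $\gamma=1$, and the error is $O(e^{-c\sqrt k})$ whatever the rank of the solution.

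We also show that two coefficients do not suffice. On generic quadratic problems with a low-rank solution of rank at least two, BILGO is no faster than $1/k$, and no choice of its two coefficients beats $1/k^2$.

*Keywords:* Semidefinite Programming, Rank-1 Update, Frank-Wolfe Algorithm, Leading Eigenvector, Error Bound, Lower Bound

## 1. Introduction

Metric learning, manifold learning and matrix recovery all lead to semidefinite programs of the form

$$\min_{M\succeq0}\ F(M)=g(\Phi M)+\langle W,M\rangle. \tag{1}$$

Here $M$ and $W$ are symmetric $d\times d$ matrices, $\Phi$ is a linear map into $\mathbb R^n$, and $g$ is $\mu$-strongly convex with an $\ell$-Lipschitz gradient. We assume that the solution set is nonempty and bounded. To avoid a trivial case, we also assume that it does not contain $0$.

Let $v$ be a unit leading eigenvector of $-\nabla F(M)$. Solvers based on extreme eigenvectors fall into four groups.

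**(i)** The unilateral rule $M\leftarrow M+\beta vv^T$ optimizes one coefficient. Without the local search that accompanies it in [2], it gets stuck in the experiments of [1].

**(ii)** Bilateral rules $M\leftarrow\alpha M+\beta vv^T$ [1, 3, 4, 5] converge at the rate $O(1/k)$. With a trace constraint, a linear rate is known for strictly complementary solutions of rank one [8].

**(iii)** Block methods [9, 10] converge linearly under regularity conditions, if each step computes at least as many eigenvectors as the rank of the solution.

**(iv)** Methods with away and pairwise steps [12, 13] converge linearly under quadratic growth and a condition on the solutions. They subtract rank-1 matrices from the iterate, and must compute with its range and pseudoinverse.

The message of [1] is that the step from one coefficient to two separates failure from convergence. This suggests a question: *if the eigenvector stays the same and the search stays greedy, what does a third coefficient gain?* One might expect little. A solution of rank $r$ lies in a face of dimension $r(r+1)/2$, and classical limited-memory results need about that many stored points to remove zigzagging [19].

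We make three contributions.

**(i)** We show that three coefficients improve on the $O(1/\epsilon)$ iteration bound by a power of $\epsilon$ on *every* problem of the form (1) (Theorem 1).

**(ii)** Under strict complementarity, the error of the method is $O(e^{-c\sqrt k})$, for solutions of any rank (Theorem 2).

**(iii)** We prove that three is the smallest number of coefficients with which a greedy search can have either property (Theorem 3 and Proposition 1).

Section 2 describes and analyses the algorithm, and Section 3 discusses its implementation. Section 4 relates it to earlier work, and Section 5 gives two applications. Section 6 proves the lower bounds for one and two coefficients. Section 7 concludes.

## 2. TRIGO algorithm

**Mathematical Notation:** We write $\Omega$ for the cone of positive semidefinite matrices and put $\kappa=\ell/\mu$. We use the seminorm $\|X\|_\Phi=\sqrt\ell\,\|\Phi X\|_2$ and a constant $L$ with $\|X\|_\Phi^2\le L\|X\|_{\rm fro}^2$.

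Fix a solution $M^*$ of the largest possible rank $r$, and let $R=\operatorname{tr}M^*$. In the analysis we replace $F(M)$ by $F(RM)/(LR^2)$, which only rescales the iterates. Thus $L=\operatorname{tr}M^*=1$, and objective values are measured in units of $LR^2$. The assumptions on $g$ give

$$\frac1{2\kappa}\|X-Y\|_\Phi^2\le F(X)-F(Y)-\langle\nabla F(Y),X-Y\rangle\le\frac12\|X-Y\|_\Phi^2, \tag{2}$$

$$|\langle\nabla F(X)-\nabla F(Y),Z\rangle|\le\|X-Y\|_\Phi\|Z\|_\Phi. \tag{3}$$

Let $P$ be the orthogonal projector onto the range of $M^*$. Put $Q=I-P$ and $\mathbb V=\{Z=Z^T:Z=PZP\}$. The KKT conditions say that $S=\nabla F(M^*)$ satisfies $S\succeq0$ and $SP=0$. By Eq (2), the error $h(X)=F(X)-F(M^*)$ of any $X\in\Omega$ obeys

$$\phi(X)\le h(X)\le\kappa\,\phi(X),\qquad \phi(X)=\langle S,X\rangle+\frac1{2\kappa}\|X-M^*\|_\Phi^2. \tag{4}$$

The sublevel sets of $h$ in $\Omega$ are compact, because the solution set is bounded. *Strict complementarity* means that $S\succeq\delta Q$ for some $\delta>0$.

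We call $m(X)=\operatorname{tr}(QX)$ the *stray mass* of $X$. It vanishes at every solution, since otherwise averaging that solution with $M^*$ would increase the rank. Our rates are governed by

$$\rho(\epsilon)=\max\Big\{1,\ \sup\{m(X)/h(X):X\in\Omega,\ h(X)\ge\epsilon\}\Big\}.$$

The first lemma is a standard error bound (compare [16]).

**Lemma 1.** *There are $c>0$ and $\gamma\in(0,1]$ such that $m(X)\le c\,h(X)^\gamma$ whenever $X\in\Omega$ and $h(X)\le1$. Consequently $\rho(\epsilon)=O(\epsilon^{\gamma-1})$. One can take $\gamma=1/2$ if $F$ is strongly convex. Under strict complementarity one can take $\gamma=1$, and $\rho(\epsilon)\le\max\{1,1/\delta\}$.*

**Proof:** We use the Łojasiewicz inequality [15, Corollary 2.6.7]. It states that if $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $f_2$ vanishes wherever $f_1$ does, then $|f_2|^j\le c|f_1|$ for some integer $j\ge1$ and some $c$. Apply it to $f_1=\phi$ and $f_2=m$ on a set $\{X\in\Omega:\operatorname{tr}X\le R'\}$ that contains $\{h\le1\}$. With Eq (4), this gives the first claim.

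If $h(X)\ge\epsilon$ and $\epsilon\le1$, the point $Y=M^*+\frac{\epsilon}{h(X)}(X-M^*)$ has $h(Y)\le\epsilon$. Hence $m(X)/h(X)=m(Y)/\epsilon\le c\epsilon^{\gamma-1}$. The two special cases follow from $m(X)\le\sqrt d\,\|X-M^*\|_{\rm fro}$ and from $\delta\,m(X)\le\langle S,X\rangle\le h(X)$. □

We need one more constant. Fix $\Gamma\ge1$ with the following two properties.

- **(G1)** Each $Z\in\mathbb V$ has a representative $Z'\in\mathbb V$ with $\Phi Z'=\Phi Z$ and $\pm Z'\preceq\frac\Gamma2\|Z\|_\Phi M^*$.
- **(G2)** Each $Z\in\mathbb V\cap\Omega$ satisfies $\operatorname{tr}Z\le\Gamma\|Z\|_\Phi$.

Such a constant exists. For (G1), take a linear right inverse of $\Phi:\mathbb V\to\Phi\mathbb V$ and use that $M^*$ is positive definite on its range. For (G2), a nonzero $Z\in\mathbb V\cap\Omega$ with $\Phi Z=0$ would give a ray of solutions $M^*+sZ$ by Eq (4), so compactness applies. If $\Phi$ is the identity and $L=\ell$, then $\Gamma=2/\sigma$ works, where $\sigma$ is the smallest positive eigenvalue of $M^*$.

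We write $x\lesssim y$ when $x\le Cy$ with $C$ depending only on $\kappa$ and $\Gamma$, and we put

$$c_0=\frac1{16\kappa\Gamma^2},\qquad\theta_0=\frac1{144\kappa\Gamma^2}.$$

The next lemma shows that the leading eigenvalue controls the gradient on all of $\mathbb V$. This adapts the interior argument of Guélat and Marcotte [17] to the optimal face.

**Lemma 2.** *Let $M\in\Omega$ and $G=\nabla F(M)$, with $\langle G,M\rangle\le0$. Let $\lambda$ be the largest eigenvalue of $-G$, with unit eigenvector $v$. Then*

*(a) $h(M)\le-\langle G,M^*\rangle\le\lambda$;*

*(b) $F(M+\lambda vv^T)\le F(M)-\lambda^2/2$;*

*(c) $|\langle G,Z\rangle|\le\Gamma\lambda\|Z\|_\Phi$ for all $Z\in\mathbb V$.*

**Proof:** Part (a) follows from $h(M)\le\langle G,M-M^*\rangle$ and $G+\lambda I\succeq0$. Part (b) follows from Eq (2).

For (c), take $Z'$ from (G1). By $SP=0$ and Eq (3), we have $\langle G,Z-Z'\rangle=\langle G-S,Z-Z'\rangle=0$. Part (a) gives $\langle G+\lambda I,M^*\rangle\le\lambda$. Hence both $|\langle G+\lambda I,Z'\rangle|$ and $\lambda|\operatorname{tr}Z'|$ are at most $\frac\Gamma2\lambda\|Z\|_\Phi$. □

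Every update in this paper removes a fraction $t$ of an old matrix $A$ and adds a new matrix $B$.

**Lemma 3.** *Let $A,B\in\Omega$ and $t\in\mathbb R$, with $h=h(A)\le c_0$. Put*

$$\Delta=B-tA,\quad D=\|\Delta\|_\Phi,\quad b=\operatorname{tr}B,\quad q=m(B),\quad Z=PBP-tM^*\in\mathbb V.$$

*Then*

$$\|\Delta-Z\|_\Phi\le w:=\sqrt{2bq}+|t|\sqrt{2\kappa h},\qquad b\lesssim\max\{t,0\}+q+D,\qquad|t|\lesssim b+D.$$

**Proof:** For a unit vector $v$ and $u=Pv$, we have $\|vv^T-uu^T\|_{\rm fro}^2=1-\|u\|^4\le2\|Qv\|^2$. Consider any decomposition $B=\sum_i\omega_iv_iv_i^T$ with unit vectors and $\omega_i\ge0$, and put $u_i=Pv_i$. The Cauchy-Schwarz inequality gives

$$\|B-PBP\|_\Phi\le\sum_i\omega_i\|v_iv_i^T-u_iu_i^T\|_\Phi\le\sqrt{2bq}. \tag{5}$$

Since $\Delta-Z=(B-PBP)-t(A-M^*)$, the first claim follows from Eqs (4) and (5). As $h\le c_0$, it implies

$$\Gamma\|Z\|_\Phi\le\Gamma\big(D+\sqrt{2bq}\big)+|t|/2. \tag{6}$$

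If $t\le0$, then $Z\succeq0$, and (G2) gives $b-q+|t|\le\Gamma\|Z\|_\Phi$. If $t>0$, we apply (G2) to $PBP$ and to $tM^*$, which gives

$$b-q\le\Gamma\|Z\|_\Phi+\Gamma t,\qquad t\le\Gamma\|Z\|_\Phi+\Gamma b.$$

In both cases the remaining claims follow from Eq (6), from $\Gamma\sqrt{2bq}\le b/2+\Gamma^2q$, and from $q\le b$. □

Algorithm 1 keeps an earlier iterate $A$, called the *anchor*, and a block $B$ made of the eigenvectors found since then. A single rank-1 matrix is a poor substitute for a multiple of $A$. The block $B$ can gradually take the shape of $M^*$, and can then replace part of $A$ together with its stray mass.

---

**Algorithm 1** TRIGO Method

**Input:** $\theta>0$ and thresholds $\pi_k\in(0,\infty]$. Set $M^0=A=B=0$.

**for** $k=0,1,2,\dots$ **do**

1. Compute the largest eigenvalue $\lambda_k$ of $-\nabla F(M^k)$ and a unit eigenvector $v_k$. Stop if $\lambda_k\le0$.
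2. If $F(A)-F(M^k)\ge\min\{\lambda_k^2/(2\theta L),\ \pi_k\}$, *merge* the blocks: $A\leftarrow M^k$ and $B\leftarrow0$.
3. Find $a,\alpha,\beta\ge0$ that minimize $F(aA+\alpha B+\beta v_kv_k^T)$.
4. Set $B\leftarrow\alpha B+\beta v_kv_k^T$ and $M^{k+1}=aA+B$.

**end for**

---

Merging at every iteration would give BILGO without its restriction $\alpha\le1$.

### Convergence of TRIGO

Write $h_k=h(M^k)$. Each iterate minimizes $F$ over a cone, so $\langle\nabla F(M^k),M^k\rangle=0$ and Lemma 2 applies. In particular the algorithm stops only at a solution, and we then regard the sequence as constant.

The matrix $M^k+\lambda_kv_kv_k^T$ is a candidate in Step 3, and $h_0\le1/2$ by Eq (2). Therefore

$$h_k-h_{k+1}\ge\frac{\lambda_k^2}2,\qquad h_k\le\lambda_k\le1,\qquad h_k\le\frac2{k+4}. \tag{7}$$

The last bound follows from $1/h_{k+1}\ge1/h_k+1/2$. It is the known bilateral rate [5].

An *epoch* is an interval $[s,k]$ in which $s$ is $0$ or a merge index, and $k$ is the next merge index. For an epoch we write $A=M^s$ and $M^k=(1-t)A+B$, with $1-t=a$ and $B$ taken just before the merge. We use the notation of Lemma 3, so that $\Delta=M^k-A$ and $h=h_s$. We also put

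$$p_i=F(A)-F(M^i),\qquad p=p_k,\qquad p'=p_{k-1}.$$

For $s\le i\le k$, optimality in Step 3 gives $\langle\nabla F(M^i),A-M^i\rangle\ge0$. With Eqs (2) and (7), this yields

$$\|M^i-A\|_\Phi\le\sqrt{2\kappa p_i}\quad(i\ge s),\qquad h\le\lambda_s\le\sqrt{2p_i}\quad(i>s). \tag{8}$$

We first bound how much of the anchor an epoch can replace.

**Lemma 4.** *There is $C_1\ge1/c_0$, depending only on $\kappa$ and $\Gamma$, such that every epoch with $h\le c_0$ and $p'\le c_0h$ satisfies*

$$b+|t|\le C_1\Big(\frac ph+\frac{p'q}{h^2}\Big).$$

**Proof:** By Eq (8), $D\lesssim\sqrt p\lesssim p/h$. By Lemma 3 it therefore suffices to bound $b$. Let $G=\nabla F(A)$. Since $\langle G,A\rangle=0$, Eqs (2) and (8) give

$$-\langle G,B\rangle=-\langle G,\Delta\rangle\le p+D^2/2\le(1+\kappa)p. \tag{9}$$

If $k=s+1$, then $B=b\,v_sv_s^T$. So $bh\le b\lambda_s\le(1+\kappa)p$, and we are done.

Let $k\ge s+2$. Then $h\le\lambda_s\le\sqrt{2p'}$, so $q\le2p'q/h^2$, and Lemma 3 gives

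$$b\lesssim\max\{t,0\}+\frac ph+\frac{p'q}{h^2}. \tag{10}$$

We may thus assume $t>0$. The block has the form $B=\sum_{i=s}^{k-1}\omega_iv_iv_i^T$ with $\omega_i\ge0$. Because $v_i$ is a leading eigenvector, its projection $u_i=Pv_i$ satisfies

$$\langle\nabla F(M^i),v_iv_i^T-u_iu_i^T\rangle\le-\lambda_i+\lambda_i\|u_i\|^2\le0.$$

Replace $\nabla F(M^i)$ by $G$ using Eqs (3) and (8), and sum using Eq (5). This gives

$$\langle G,B-PBP\rangle\le\sqrt{2\kappa p'}\sqrt{2bq}.$$

Now substitute $PBP=tM^*+Z$. By Eq (9), Lemma 2(a) and (c), and $\|Z\|_\Phi\le D+w$, we obtain

$$th\le(1+\kappa)p+2\sqrt{\kappa p'bq}+\Gamma\sqrt{2p'}\Big(\sqrt{2\kappa p}+\sqrt{2bq}+t\sqrt{2\kappa h}\Big).$$

Since $p'\le c_0h$, the term containing $t$ on the right is at most $th/2$. Hence $t\lesssim p/h+\sqrt{b\cdot p'q/h^2}$. Insert this in Eq (10), and absorb the square root by the arithmetic-geometric mean inequality. □

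By Step 2, each epoch is of exactly one of three types.

- It is *full* if $p\ge\pi_k$.
- It is *stalled* if it is not full, $\lambda_k^2\le2\theta p$ and $\lambda_s^2\le8\theta p$.
- It is *short* if it is not full, $\lambda_k^2\le2\theta p$ and $\lambda_s^2>8\theta p$.

The next lemma is the central step. A stalled epoch either removes a fixed fraction of the error, or adds a comparable amount of new stray mass. The second outcome cannot repeat often, because a near-optimal matrix has room for little stray mass.

**Lemma 5.** *If $\theta\le\theta_0$, every stalled epoch with $h\le c_0$ satisfies $h\lesssim p+q$.*

**Proof:** We may assume $p+q\le h/(4C_1)$. Lemma 4 then gives $b+|t|\le2C_1p/h\le1/2$. So the coefficient $a=1-t$ is positive, and optimality in Step 3 gives $\langle\nabla F(M^k),A\rangle=0$. Hence $\langle\nabla F(M^k),\Delta\rangle=0$.

We use convexity and split $\Delta$ into $Z$ and $\Delta-Z$. Lemma 2(c) bounds the first part and Eq (3) the second:

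$$p\le\langle\nabla F(M^k)-\nabla F(A),\Delta\rangle\le\Gamma(\lambda_k+\lambda_s)(D+w)+Dw.$$

Here $\lambda_k+\lambda_s\le3\sqrt{2\theta p}$ and $D\le\sqrt{2\kappa p}$. Thus $\Gamma(\lambda_k+\lambda_s)D\le6\Gamma\sqrt{\kappa\theta}\,p\le p/2$, and it follows that $p\lesssim w\sqrt p$. Therefore

$$p\lesssim w^2\lesssim bq+t^2h\lesssim\frac{p\,(q+p)}h.$$

Dividing by $p>0$ completes the proof. □

For $0<\epsilon\le1/2$, put $N_\epsilon=\theta^{-1}\log(1/\theta)\log(1/\epsilon)$.

**Lemma 6.** *Let $\theta\le\theta_0$ and $h_{j'}>\epsilon$. If the interval $[j,j']$ contains at most $J$ full or stalled epochs, then $j'-j\lesssim(J+1)N_\epsilon$.*

**Proof:** If no merge occurs at $i$, then $\lambda_i^2/2>\theta p_i$, so $p_{i+1}\ge(1+\theta)p_i$ by Eq (7). Thus, for $i>s$ up to the next merge,

$$\tfrac12\ge p_i\ge\tfrac12(1+\theta)^{i-s-1}\lambda_s^2.$$

Up to time $j'$, all the values $\lambda_i$ lie in $(\epsilon,1]$. Hence every epoch in $[j,j']$ has length $O(\theta^{-1}\log(1/\epsilon))$, and so do the two incomplete pieces at the ends of the interval.

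A short epoch has $p<\lambda_s^2/(8\theta)$, so its length is $O(\theta^{-1}\log(1/\theta))$. It also has $\lambda_k<\lambda_s/2$, so at most $\log_2(1/\epsilon)$ short epochs occur in a row. There are at most $J+1$ such runs. □

We can now prove the main result.

**Theorem 1.** *Let $\theta\le\theta_0$ and $\pi_k=\pi_0\,2^{-\lfloor k/T\rfloor}$, with $0<\pi_0<\infty$ and $T$ a positive integer. There is a constant $C$, depending only on $\kappa$, $\Gamma$ and $\pi_0$, with the following property. If $0<\epsilon\le1/2$ and $T\ge C\rho(\epsilon)N_\epsilon$, then*

$$F(M^k)-F(M^*)\le\epsilon\qquad\text{for all }k\ge CT\log(1/\epsilon).$$

*For fixed $\theta$ and the smallest such $T$, the number of iterations is*

$$O\big(\rho(\epsilon)\log^2(1/\epsilon)\big)=O\big(\epsilon^{\gamma-1}\log^2(1/\epsilon)\big),$$

*with $\gamma>0$ as in Lemma 1.*

**Proof:** Put $\rho=\rho(\epsilon)$, $K=2C_1\rho$ and $e_i=K\pi_02^{-i}$. For large $C$, Eq (7) gives $h_T\le\min\{c_0,\pi_0,1/\rho\}$. So we may assume $\rho\le1/\epsilon$. It then suffices to prove by induction that

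$$h_{(i+1)T}\le\max\{e_i,\epsilon\}\qquad(i\ge0).$$

The case $i=0$ has just been shown. Suppose that the claim first fails at some $i\ge1$. On the interval $[iT,(i+1)T-1]$, all errors then exceed $\max\{e_i,\epsilon\}$ and are at most $\min\{2e_i,c_0\}$. The threshold on this interval is $e_i/K$.

Consider an epoch inside the interval. Either $p'=0$ or no merge occurred at $k-1$, so

$$p'\le e_i/K\le h/(2C_1\rho)\le c_0h.$$

Also $m(A)\le\rho h$ by the definition of $\rho$. Lemma 4 now gives

$$m(M^k)-m(A)=q-t\,m(A)\ \ge\ q-C_1\rho\Big(p+\frac{p'q}h\Big)\ \ge\ \frac q2-C_1\rho\,p. \tag{11}$$

Sum Eq (11) over the consecutive epochs inside the interval. The left side telescopes to at most $2\rho e_i$, and $\sum p\le e_i$. Hence $\sum(p+q)\lesssim\rho e_i$.

By Lemma 5, the number of stalled epochs is therefore $\lesssim\rho$. Each full epoch has $p\ge e_i/K$, so there are at most $K$ of them. Lemma 6 gives $T-1\lesssim\rho N_\epsilon$, which is false for large $C$. □

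Under strict complementarity the thresholds can be dropped, and a single run serves all accuracies.

**Theorem 2.** *Assume strict complementarity. Let $\theta\le\theta_0$ and $\pi_k=\infty$. There are $C,c>0$, depending only on $\kappa,\Gamma,\delta$ and $\theta$, such that*

$$F(M^k)-F(M^*)\le Ce^{-c\sqrt k}\qquad\text{for all }k.$$

**Proof:** Put $\rho=\max\{1,1/\delta\}$ and $K=2C_1\rho$, and let $\epsilon\le c_0/2$. Consider the epochs inside the interval of indices on which $\epsilon<h_k\le2\epsilon$. At most $K$ of them have $p>\epsilon/K$, and each of these lowers the stray mass by at most $m(A)\le2\rho\epsilon$. All the others satisfy Eq (11).

Telescoping shows that $\sum(p+q)\lesssim\rho^2\epsilon$, where the sum is over the other epochs. By Lemma 5, the total number of stalled epochs is $\lesssim\rho^2$, and no epoch is full. By Lemma 6, the error falls from $2\epsilon$ to $\epsilon$ within $\lesssim\rho^2N_\epsilon$ iterations.

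By Eq (7), the error reaches $c_0$ within $2/c_0$ iterations. Summing over $\epsilon=c_02^{-1},\dots,c_02^{-j}$ shows that it reaches $c_02^{-j}$ within $O(j^2)$ iterations. □

## 3. Computational Enhancements

### 3.1. Trilateral Search

Step 3 is a convex problem in three nonnegative variables. When $g$ is quadratic, it can be solved exactly by enumerating the eight possible supports. This is the analogue of the enumeration used for two variables in [1].

### 3.2. Storage

The algorithm reads $A$ and $B$ only through the vectors $\Phi A,\Phi B$ and the scalars $\langle W,A\rangle,\langle W,B\rangle$. Apart from the eigenvector solver, its state therefore consists of $O(n+d)$ numbers. Both blocks are updated linearly, so the output can be kept as a linear sketch, as in [22]. Two sketches are needed instead of one.

### 3.3. Choosing the Parameters

None of the constants has to be known. Given $\epsilon$, run the algorithm afresh for $j=2,3,\dots$ with $\theta L=1/j$, $\pi_0=1$ and $T=2^j$. Stop run $j$ after $\lceil jT\log(1/\epsilon)\rceil$ iterations, and keep the best iterate.

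By Theorem 1, run $j$ succeeds once $j$ exceeds a constant and $2^j/j^2$ exceeds a constant multiple of $\rho(\epsilon)\log(1/\epsilon)$. As $\epsilon\to0$, this multiplies the total cost by $O(\log^3(\rho(\epsilon)\log(1/\epsilon)))$.

## 4. Connections to Existing Work

1. *Connection with bilateral methods*: BILGO [1], Laue's algorithm [4] and conic descent [5, 6] rescale the iterate and add one eigenvector. They extend Hazan's method [3], and the two-variable search already appears in Random Conic Pursuit [7]. Their guarantees are $O(1/k)$. TRIGO makes the same eigenvector computation as BILGO. To our knowledge, no polynomially better bound was known for the whole class (1) among methods that only add leading eigenvectors of the current negative gradient.

2. *Connection with spectral Frank-Wolfe*: Ding, Fei, Xu and Yang [10] replace part of the iterate by a matrix supported on at least $r$ eigenvectors of the gradient. They obtain a linear rate on the spectrahedron for a unique, strictly complementary solution. Our block $B$ plays a similar role, but it is assembled one eigenvector at a time, without knowledge of $r$ and without a small semidefinite subproblem. Other methods with higher-rank steps are given in [9, 14].

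3. *Connection with Garber's methods*: Garber obtained faster rates from regularized eigenvector problems [11], and linear rates from away and pairwise steps [12, 13]. The latest result [13] assumes quadratic growth and that all solutions have the same rank. Under those assumptions its dependence on $\epsilon$ is better than ours, through steps that use the range and pseudoinverse of the iterate. Theorem 1 needs neither assumption, and TRIGO never multiplies a vector by the iterate.

4. *Connection with limited-memory Frank-Wolfe methods*: Searching over a few stored points is an old idea. Restricted simplicial decomposition terminates finitely on a polytope when the number of retained vertices exceeds the dimension of the optimal face [19]. Conjugate Frank-Wolfe methods [20] combine the new vertex with one or two earlier directions. What is new here is a merging rule for which three coefficients provably suffice, whatever the dimension of the face.

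5. *Connection with boosted Frank-Wolfe*: Combettes and Pokutta [21] also accumulate several oracle answers around a fixed base point, and stop when the improvement becomes small. They query the oracle at residual vectors. Their worst-case rate is $O(1/k)$, and their faster rate is conditional on the behaviour of the run.

6. *Connection with the Canon-Cullum bound*: The zigzagging argument for exact line search on polytopes goes back to [18]. Section 6 adapts it to the semidefinite cone, with a free scaling coefficient and without assuming strict complementarity. On polytopes, non-greedy steps can reach $1/k^2$ in the zigzagging regime [23]. This is why we treat arbitrary coefficients separately.

## 5. Applications

We consider two of the learning models in [1].

### 5.1. Mahalanobis Metric Learning

For a data matrix $X$ and a label matrix $Y$, the kernel target alignment objective is

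$$F(M)=\|M-I\|_{\rm fro}^2+\lambda_{reg}\|XMX^T-YY^T\|_{\rm fro}^2.$$

It is strongly convex, so Theorem 1 gives $O(\epsilon^{-1/2}\log^2(1/\epsilon))$ iterations on every data set. The bound in [1] is $O(1/\epsilon)$. If the solution is strictly complementary, $O(\log^2(1/\epsilon))$ iterations suffice.

### 5.2. Maximum Variance Unfolding

For a connected neighbourhood graph with edge set $E$ and squared edge lengths $d_{ij}$, the objective is

$$F(M)=\sum_{ij\in E}(M_{ii}+M_{jj}-2M_{ij}-d_{ij})^2-\nu\langle W,M\rangle.$$

We work with centred Gram matrices. These form the semidefinite cone of the subspace orthogonal to the all-ones vector.

A centred configuration whose edges all have length zero is itself zero. Hence $F$ is coercive on this cone, and its solution set is nonempty and bounded. Theorem 1 therefore applies to every connected graph, even when the optimal embedding is not unique.

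## 6. Comparison with Unilateral and Bilateral Updates

In [1], the update rules are compared experimentally. Here we compare them through lower bounds. Throughout this section the solution is unique and has rank $r\ge2$. Then $\Phi$ is injective on $\mathbb V$, since $Z\in\mathbb V$ and $\Phi Z=0$ make $M^*+sZ$ optimal for small $s$. So $Z'=Z$ in (G1).

### 6.1. Lower Bounds

**Lemma 7.** *There is $C_2$, depending only on $\kappa$ and $\Gamma$, with the following property. Let $A\in\Omega$ satisfy $h(A)\le c_0$ and $m(A)\le1/C_2$. Then every $M=\alpha A+\beta vv^T$ with $\alpha,\beta\ge0$ satisfies*

$$m(M)\ge\big(1-C_2\|M-A\|_\Phi\big)\,m(A).$$

**Proof:** Apply Lemma 3 with $B=\beta vv^T$ and $t=1-\alpha$. The claim is trivial if $t\le0$, so let $t>0$. Since $r\ge2$, the range of $M^*$ contains a nonzero vector $x\perp v$. Then $x^TZx=-t\,x^TM^*x$, so (G1) gives $t\le\Gamma\|Z\|_\Phi$.

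By Eq (6) and Lemma 3, $t\lesssim D+\sqrt{(t+q+D)q}$. Hence $t\le C_2(D+q)$ for a suitable $C_2$. Finally,

$$m(M)=(1-t)\,m(A)+q\ge(1-C_2D)\,m(A)+q\,\big(1-C_2m(A)\big),$$

and the last term is nonnegative. □

**Theorem 3.** *Let $M^0=0$ and $M^{k+1}=\alpha_kM^k+\beta_kv_kv_k^T$, with arbitrary unit vectors $v_k$ and arbitrary $\alpha_k,\beta_k\ge0$. Suppose that $m(M^k)>0$ for infinitely many $k$.*

*(a) If $\alpha_k=1$ for all $k$, then $h_k$ does not tend to $0$.*

*(b) In every case, $\limsup_k k^2h_k>0$.*

*(c) If $(\alpha_k,\beta_k)$ is found by exact minimization, with or without the restriction $\alpha\le1$, then $\limsup_k kh_k>0$.*

*(d) If moreover $v_k$ is a leading eigenvector of $-\nabla F(M^k)$, as in BILGO, and strict complementarity holds, then $h_k=\Theta(1/k)$.*

**Proof:** Write $m_k=m(M^k)$ and $D_k=\|M^{k+1}-M^k\|_\Phi$. In case (d) the search set is convex and contains $0$. So $\langle\nabla F(M^k),M^k\rangle\le0$, and Lemma 2 and Eq (7) remain valid. Thus in all four cases we may assume $h_k\to0$. Then $m_k\to0$ and $D_k\to0$.

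(a) The sequence $m_k$ is nondecreasing and not identically zero. This contradicts $m_k\to0$.

For the other parts, choose $k_0$ with $m_{k_0}>0$, so large that Lemma 7 applies and $C_2D_k\le1/2$ for all $k\ge k_0$. Then

$$m_k\ge m_j\exp\Big(-2C_2\sum_{i=j}^{k-1}D_i\Big)\qquad(k\ge j\ge k_0). \tag{12}$$

If $h_k=O(1/k)$, Lemma 1 gives $m_k=O(k^{-\gamma})$. Eq (12) then shows that $\sum_{i<k}D_i$ is not $o(\log k)$.

(b) If $h_k=o(k^{-2})$, Eq (4) gives $D_k\le\sqrt{2\kappa h_k}+\sqrt{2\kappa h_{k+1}}=o(1/k)$. So $\sum_{i<k}D_i=o(\log k)$, a contradiction.

(c) Exact minimization and Eq (2) give $D_k^2\le2\kappa(h_k-h_{k+1})$. By the Cauchy-Schwarz inequality,

$$\sum_{i=j}^{k-1}D_i\le\sqrt{2\kappa(k-j)h_j}. \tag{13}$$

If $h_j=o(1/j)$, the sums over the blocks $[j,2j)$ tend to zero. Again $\sum_{i<k}D_i=o(\log k)$, a contradiction.

(d) The upper bound is Eq (7). For the lower bound, we first show that $m_k/h_k$ is eventually bounded away from zero.

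Let $G=\nabla F(M^k)$ and $Z=PM^kP-M^*$. For large $k$ we have $\operatorname{tr}M^k\le2$, so Eq (5) gives $\|M^k-PM^kP\|_\Phi\le2\sqrt{m_k}$. By convexity, Lemma 2(c), and Eqs (3) and (4),

$$\begin{aligned}h_k&\le\langle G,Z\rangle+\langle G-S,M^k-PM^kP\rangle+\langle S,M^k\rangle\\&\le\Gamma\lambda_k\big(\sqrt{2\kappa h_k}+2\sqrt{m_k}\big)+2\sqrt{2\kappa h_km_k}+\|S\|_{\rm fro}\,m_k.\end{aligned}$$

So there is $\tau\in(0,1)$ such that $m_k\le\tau h_k$ implies $\lambda_k^2\ge2\tau h_k$, and hence $h_{k+1}\le(1-\tau)h_k$. For large $k$, Lemma 7 gives $m_{k+1}\ge(1-\tau/2)m_k$. The ratio $m_k/h_k$ therefore grows geometrically while it is at most $\tau$, and it never halves in one step. Hence $m_k\ge\tau h_k/2$ for all $k\ge k_1$, for some $k_1\ge k_0$.

Combine this with $h_k\ge\delta m_k$ and Eqs (12) and (13). We obtain $\tau'>0$ such that

$$h_k\ge\tau'h_j\qquad\text{whenever }k\ge j\ge k_1\text{ and }(k-j)h_j\le1.$$

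Now let $k$ be large with $h_k\le1/k$, and let $j\le k$ be the first index with $h_j\le1/k$. Then $j>k_1$, because $h_{k_1}>0$. Applying the last display to the pairs $(j-1,j)$ and $(j,k)$ gives $h_k\ge\tau'^2h_{j-1}>\tau'^2/k$. □

### 6.2. Generic Problems

The hypothesis of Theorem 3 excludes sequences that land exactly in the optimal face and stay there. For eigenvector methods on generic problems, this cannot happen.

**Proposition 1.** *Fix $M^*\in\Omega$ of rank $r\ge2$ and $S\in\Omega$ with $SM^*=0$, and let $d\ge r(r+5)/2-1$. For a positive definite self-adjoint operator $\mathcal H$ on the symmetric matrices, put*

$$F(M)=\langle S,M\rangle+\tfrac12\langle M-M^*,\mathcal H(M-M^*)\rangle.$$

*For Lebesgue-almost every $\mathcal H$, the conclusions of Theorem 3 hold without the hypothesis on $m(M^k)$, for every sequence in which each $v_k$ is an eigenvector of $\nabla F(M^k)$.*

**Proof:** Consider pairs $(Z,u)$ with $Z\in\mathbb V$, $u$ in the range of $M^*$, and $\|Z\|_{\rm fro}=\|u\|=1$. They form a manifold of dimension $r(r+1)/2+r-2$, which is less than $d-r$.

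For each pair, the equation $Q\,\mathcal H(Z)u=0$ imposes $d-r$ independent linear conditions on $\mathcal H$. Indeed, the block of $\mathcal H$ that maps $\mathbb V$ to its orthogonal complement is unconstrained. The triples $(Z,u,\mathcal H)$ that satisfy the equation therefore form a manifold of smaller dimension than the space of operators. Its projection onto that space has measure zero. Fix $\mathcal H$ outside this projection.

Suppose that some iterate lies in $\mathbb V$ and has rank at least two, and let $M^{k+1}$ be the first. Then $\alpha_k>0$, so $M^k\in\mathbb V$, and by minimality $M^k$ has rank at most one. It follows that $\beta_k>0$, that $v_k$ lies in the range of $M^*$, and that $M^k\ne M^*$. Since $v_k$ is an eigenvector of $\nabla F(M^k)$,

$$0=Q\,\nabla F(M^k)v_k=Q\,\mathcal H(M^k-M^*)v_k.$$

This contradicts the choice of $\mathcal H$.

If $h_k\to0$, all late iterates have rank at least two. They therefore have positive stray mass, and Theorem 3 applies. If $h_k\not\to0$, then (a), (b) and (c) are immediate, and case (d) does not occur by Eq (7). □

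Taking $S$ of rank $d-r$ gives problems on which all three behaviours occur:

| Coefficients per iteration | Error after $k$ iterations |
|---|---|
| One | does not tend to $0$ |
| Two, exact search (BILGO) | $\Theta(1/k)$ |
| Two, chosen in any way | not $o(1/k^2)$ |
| Three, exact search (TRIGO) | $O(e^{-c\sqrt k})$ |

## 7. Conclusions and Future Work

We have determined how many coefficients a greedy rank-1 method needs in order to beat the $1/k$ rate on the class (1). The answer is three, whatever the rank of the solution. The third coefficient improves the iteration bound by a power of $\epsilon$ on every problem in the class, and makes it polylogarithmic under strict complementarity.

Several questions remain. We do not know whether a fixed number of coefficients can give a linear rate, or whether the factor $\rho(\epsilon)$ in Theorem 1 is necessary. The analysis assumes exact eigenvectors and a strongly convex loss $g$, which excludes the squared hinge loss of the LMNN model in [1]. The lower bounds do not cover methods that add a local search on a factorization. Finally, we have not optimized the constants or tested the method numerically.
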